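\documentclass[twocolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gs}{gs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}

\begin{document}
\title{Two Leaders Suffice for Affine Formation Maneuver Control in Every Dimension under Relative Pose Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Affine formation maneuver control lets a few leaders translate, rotate, scale and shear a whole team. With position sensing alone, this takes $d+1$ leaders and a $(d+1)$-rooted graph in $\R^d$. This article shows that, for fully actuated agents that sense relative poses, two leaders and two neighbors per follower suffice in every dimension $d\ge2$. An affine map acts on attitudes as well as positions, and its action on two poses in general position determines it. For such nominal poses, any compact range of orientation-preserving linear parts, and any bidirectional 2-rooted graph, we obtain a smooth memoryless controller that needs neither communication nor a common frame. From almost every initial state, it reaches the formation selected by stationary leaders, and it tracks leaders of bounded unknown velocity to a prescribed accuracy. The same holds for every smooth family of position-attitude formations whose parameter ranges over a closed ball that embeds in the relative pose of each pair of agents. On directed 2-rooted graphs and for almost all nominal positions, one controller stabilizes all affine images of the positions, provided that the designer may assign the target attitudes. For exponential stability under such controllers, 2-rootedness is necessary, and the $d(d+1)$ maneuver parameters attained are the most that two leaders can command.
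\end{abstract}

\section{Introduction}
A team of robots that crosses a cluttered region has to change its shape as it moves. In leader--follower formation maneuver control, a few leaders select the current shape, and each follower finds its place from measurements of its neighbors. The basic design question is how large a family of shapes can be offered with few leaders and little sensing.

For position formations, richer maneuvers require richer graphs. Two leaders and a 2-rooted graph give planar similarities through complex Laplacians \cite{Lin2014}. General affine maps of $\R^d$ require $d+1$ leaders and a $(d+1)$-rooted graph \cite{Lin2016,Zhao2018}, so a follower in space must keep four neighbors in view. He and Jing \cite{He2025} found a useful intermediate scheme, which achieves planar non-uniform scaling with two leaders on a bidirectional 2-rooted graph. Their later work \cite{He2026a,He2026b} treats every dimension and changing topologies. It offers $2d$ maneuver parameters, against $d(d+1)$ for affine formations. The scaling axes are fixed in advance and known to all agents, and the leaders can neither rotate them nor shear the formation along them.

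The agents of \cite{He2025} also measure relative yaw, and that paper introduces the scaling of an attitude formation. It treats yaw as a real number and controls it separately from position. It leaves open richer attitude transformations, operation without a global frame, and directed sensing. Work on the true attitude manifold and on frame-free control has concentrated on one fixed target shape. Examples are orientation alignment \cite{Oh2014}, almost global attitude synchronization \cite{Tron2012,Li2026}, and almost global planar formation control with scalar messages \cite{ZhaoWu2026}.

Our starting point is that two rigid bodies in $\R^d$ have $2\dim SE(d)=d(d+1)$ degrees of freedom, exactly as many as the affine group. We show that once position and attitude are coupled, the sparse architecture of \cite{He2025} can use all of them. The contributions are the following.

\begin{enumerate}
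\item We achieve affine maneuvers of joint position-attitude formations with two leaders and two neighbors per follower, for every $d\ge2$. The nominal poses are in general position, and the linear part of the map ranges over any prescribed compact set of orientation-preserving matrices with nonempty interior. On a bidirectional graph, a smooth memoryless relative-pose law with almost global convergence and local exponential stability exists if and only if the graph is 2-rooted (Theorem~\ref{thm:affine}). No such law gives two leaders more parameters (Theorem~\ref{thm:limits}).

\item We derive this from a general theorem that needs no linear structure. A bidirectional 2-rooted graph supports \emph{every} smooth family of formations whose parameter ranges over a closed ball that embeds in the relative pose of each pair of agents (Theorem~\ref{thm:universal}). Leaders of bounded unknown velocity are tracked to a prescribed accuracy. A second consequence is non-uniform scaling along axes selected online, together with attitude scaling on $SO(d)$ over an explicit range (Corollary~\ref{cor:scaling}).

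\item On every directed 2-rooted graph and for almost all nominal positions, we give one law that stabilizes all affine images of the positions, including singular ones (Theorem~\ref{thm:directed}). Here the leaders are stationary, and the design assigns the target attitudes.
\end{enumerate}

Several ingredients are classical. The geometry of two flags and a line is a basic case of \cite{Magyar1999}, and our attitude potential is from \cite{Koditschek1989}. Stabilization by widely separated gains goes back to \cite{Fisher1958,Ballantine1970}, and robustness of almost global convergence in the presence of unstable equilibria is studied in \cite{Angeli2011}. The main new step is a nonlinear replacement for the three-agent constraint of \cite{He2025}. It is built from the disc theorem of differential topology \cite{Palais1960,Hirsch1976}, and it lets each follower on a path recover the pose of the far end of that path from the pose of its neighbor.

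Sections~\ref{sec:pre} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:max} determines what two leaders can specify, and Section~\ref{sec:control} gives the controllers. An example, practical limitations and conclusions follow in Sections~\ref{sec:example}--\ref{sec:conclusion}. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
Let $d\ge2$. An element $g=(R,p)$ of $SE(d)$, with $R\in SO(d)$ and $p\in\R^d$, is identified with the matrix $\left[\begin{smallmatrix}R&p\\0&1\end{smallmatrix}\right]$. The identity is $e$, and $SO(d)$ is the subgroup with $p=0$. The skew-symmetric matrices form $\mathfrak{so}(d)$, and the matrices of positive determinant form $GL^+(d)$.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The distance $\|g-g'\|$ is invariant under left multiplication by $SE(d)$. The length of the translation part is $|g|=\|p\|$, so that $|gg'|\le|g|+|g'|$ and $|g^{-1}|=|g|$. Smooth means $C^\infty$, and ``almost every'' refers to Lebesgue measure in local coordinates. An embedding of a closed ball is a smooth injective map with injective differential.

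\subsection{Graph Theory}
The sensing graph $G$ is a directed graph on $V=\{1,\dots,n\}$, $n\ge3$. An edge from $i$ to $k$ means that $k$ senses $i$, and $N_k$ is the set of all such neighbors $i$. Agents $1$ and $2$ are the leaders, and $V_f=\{3,\dots,n\}$ is the set of followers. The graph is bidirectional if the reverse of each edge is an edge.

\begin{definition}\label{def:rooted}
$G$ is 2-rooted if every follower $k$ is the end of two directed paths, one from each leader, that share only $k$.
\end{definition}

By Menger's theorem, this holds if and only if every nonempty set of followers senses at least two agents outside the set.

\begin{definition}[\cite{He2025}]\label{def:dep}
A dual-entry path (DEP) is a sequence of distinct agents, locally labeled $0,1,\dots,\ell+1$ with $\ell\ge1$, in which each inner agent $k\in\{1,\dots,\ell\}$ senses $k-1$ and $k+1$. Agents $0$ and $\ell+1$ are its entry agents. A DEP-induced graph is built from the two leaders by repeatedly adding a DEP whose entry agents are already present and whose inner agents are new.
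\end{definition}

\begin{lemma}[{\cite[Lemma II.1]{He2025}}]\label{lem:dep}
A bidirectional 2-rooted graph has a spanning DEP-induced subgraph.
\end{lemma}
\begin{proof}
Take a follower that has not yet been added, and its two paths from the leaders. Cut each path at its last agent that is already present. The two remaining pieces form a DEP.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
\subsection{Joint Position-Attitude Formation}
Agent $k$ has pose $g_k=(R_k,p_k)\in SE(d)$ and fully actuated kinematics
\begin{equation}\label{eq:dyn}
\dot R_k=R_k\omega_k,\qquad \dot p_k=R_kv_k,
\end{equation}
where $\omega_k\in\mathfrak{so}(d)$ and $v_k\in\R^d$. We write $u_k=(\omega_k,v_k)$ for the matrix $\left[\begin{smallmatrix}\omega_k&v_k\\0&0\end{smallmatrix}\right]$, so that $\dot g_k=g_ku_k$. The pose of $j$ in the body frame of $k$ is
\[
g_{kj}=g_k^{-1}g_j=\big(R_k^\top R_j,\;R_k^\top(p_j-p_k)\big).
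\]

\subsection{Affine Transformation of a Joint Formation}
Let $\mathcal U$ be the group of upper triangular matrices with positive diagonal. Each $A\in GL^+(d)$ factors uniquely and smoothly as $A=\gs(A)U$, where $\gs(A)\in SO(d)$ is obtained by Gram--Schmidt orthonormalization and $U\in\mathcal U$.

\begin{definition}[Affine Transformation of a Pose]\label{def:action}
For $A\in GL^+(d)$ and $\tau\in\R^d$, let
\begin{equation}\label{eq:action}
(A,\tau)\cdot(R,p)=\big(\gs(AR),\;Ap+\tau\big).
\end{equation}
\end{definition}

Since $\gs(A\gs(B))=\gs(AB)$, this is a group action. For $A\in SO(d)$ it is the usual rigid motion. In general the heading, which is the first column of $R$, is carried along by $A$ and normalized. An agent that points at a material point of the formation therefore still points at it after the maneuver.

\subsection{Problem Statement}
\subsubsection{Target Formation}
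A \emph{maneuver family} is a collection of smooth maps $F_k:\Sigma\to SE(d)$, $k\in V$, on a connected manifold $\Sigma$, possibly with boundary. Its targets are
\begin{equation}\label{eq:target}
g_k^*=hF_k(\sigma),\qquad h\in SE(d),\quad\sigma\in\Sigma.
\end{equation}
Thus $h$ places the formation and $\sigma$ selects its shape. We write $F_{ij}(\sigma)=F_i(\sigma)^{-1}F_j(\sigma)$.

Given nominal poses $\tilde g_k=(\tilde R_k,\tilde p_k)$, the \emph{affine family} is
\begin{equation}\label{eq:affinefamily}
F_k(U)=\big(\gs(U\tilde R_k),\;U\tilde p_k\big),\qquad U\in\mathcal U.
\end{equation}
Its targets are exactly the formations $g_k^*=(A,\tau)\cdot\tilde g_k$. Given $\xi_k\in\mathfrak{so}(d)$, the \emph{scaling family} is
\begin{equation}\label{eq:scalingfamily}
F_k(s_p,s_\phi)=\big(\exp(s_\phi\xi_k),\;\diag(s_p)\tilde p_k\big),
\end{equation}
where $s_p\in\R^d$ and $s_\phi\in\R$. It is a frame-free counterpart of the family in \cite{He2025}. The rotation part of $h$ sets both the scaling axes and the common attitude offset.

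\subsubsection{Sensing Capability}
The leaders move along $g_1^*(t)$ and $g_2^*(t)$. A follower law is \emph{admissible} if
\[
u_k=\varphi_k\big((g_{kj})_{j\in N_k}\big),\qquad k\in V_f,
\]
where each $\varphi_k$ is smooth and globally defined. These maps are designed offline. A follower has no memory, no messages, no velocity measurement and no common frame, and it is not told $h$ or $\sigma$.

\begin{problem}\label{prob}
Find an admissible law that \emph{stabilizes} a given set of targets. This means that, for each target $g^*$ in the set, with the leaders at rest at $g_1^*,g_2^*$, the follower state $(g_k^*)_{k\in V_f}$ is a locally exponentially stable equilibrium that attracts almost every initial state.
\end{problem}

Continuous memoryless feedback cannot make a point of $SE(d)^{n-2}$ globally asymptotically stable \cite{Bhat2000}, so an exceptional set is unavoidable.

\section{Maximum Maneuverability with Two Leaders}\label{sec:max}
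We first bound what any admissible law can do. We then show that the affine family has the largest possible dimension and is determined by any two agents.

\subsection{Necessary Conditions}
\begin{theorem}\label{thm:limits}
Suppose that an admissible law makes every target of a maneuver family locally exponentially stable.
\begin{itemize}
\item[(a)] If no $F_{ij}$ with $i\ne j$ is constant, then $G$ is 2-rooted, and no admissible law achieves the same with a single leader.
\item[(b)] The differential of $(h,\sigma)\mapsto g^*$ has rank at most $d(d+1)$.
\end{itemize}
\end{theorem}
\begin{proof}
At each target the closed-loop Jacobian is Hurwitz. Hence the differential of $(u_k)_{k\in V_f}$ with respect to the follower poses is invertible.

(a) Suppose that a nonempty set $B$ of followers senses no agent outside $B\cup\{i\}$, where $i\notin B$. Then $(u_k)_{k\in B}=\psi((g_{ik})_{k\in B})$ for a smooth map $\psi$ between manifolds of equal dimension. It satisfies $\psi((F_{ik}(\sigma))_{k\in B})=0$ for all $\sigma$. Choose $\sigma$ at which some $F_{ik}$, $k\in B$, has nonzero differential. There the differential of $\psi$ has a kernel, so it is not onto. This contradicts invertibility. With a single leader, the same argument applies to the set of all followers.

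(b) By the implicit function theorem, the equilibria near a target form the graph of a smooth function of $(g_1,g_2)\in SE(d)^2$.
\end{proof}

\subsection{Pairwise Non-Singular Families}
\begin{definition}\label{def:nonsingular}
A maneuver family is pairwise non-singular if, for all $i\ne j$, the map $F_{ij}$ is injective and has injective differential.
\end{definition}

Let $R^{[a]}$ denote the matrix formed by the first $a$ columns of $R$.

\begin{assumption}[General Position]\label{ass:gp}
For all $i\ne j$,
\begin{align}
\det\big[\tilde R_i^{[a]},\,\tilde R_j^{[d-a]}\big]&\ne0,\quad 1\le a<d,\label{eq:gp1}\\
\det\big[\tilde R_i^{[a-1]},\,\tilde R_j^{[d-a]},\,\tilde p_j-\tilde p_i\big]&\ne0,\quad 1\le a\le d.\label{eq:gp2}
\end{align}
\end{assumption}

\begin{remark}
In the plane, the assumption says that the two heading lines and the line through the two agents bound a triangle. For any distinct nominal positions, each determinant is a nonzero analytic function on the connected manifold $SO(d)^2$. The assumption therefore holds for almost all nominal attitudes. In particular, rectangular grids of positions are allowed.
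\end{remark}

\begin{lemma}\label{lem:affine}
Under Assumption~\ref{ass:gp}, the affine family is pairwise non-singular. It attains the bound of Theorem~\ref{thm:limits}(b).
\end{lemma}
\begin{proof}
Fix $i\ne j$, and let $X_a$ and $Y_a$ be the column spaces of $\tilde R_i^{[a]}$ and $\tilde R_j^{[a]}$. By \eqref{eq:gp1}, $X_a\cap Y_{d-a}=\{0\}$ for $0\le a\le d$. The space $L_a=X_a\cap Y_{d-a+1}$ is nonzero and meets both $X_{a-1}$ and $Y_{d-a}$ trivially. It is thus a line, with
\[
X_a=X_{a-1}\oplus L_a,\qquad Y_{d-a+1}=Y_{d-a}\oplus L_a.
\]
It follows that $\R^d=L_1\oplus\dots\oplus L_d$ and that $X_{a-1}+Y_{d-a}$ is the sum of the lines other than $L_a$. By \eqref{eq:gp2}, $\tilde p_j-\tilde p_i$ has a nonzero component on every line.

If $(A,\tau)$ fixes $\tilde g_i$ and $\tilde g_j$, then $A$ preserves all $X_a$ and $Y_a$, so it acts by a scalar on each $L_a$. It also fixes $\tilde p_j-\tilde p_i$. Hence $A=I$ and $\tau=0$.

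The orbit map of a point with trivial stabilizer is an injective immersion. Writing $(A,\tau)=h\,(U,0)$, we find that $(h,U)\mapsto(hF_i(U),F_{ij}(U))$ is an injective immersion on a manifold of dimension $d(d+1)$. Since $(h,U)\mapsto(hF_i(U),U)$ is a diffeomorphism, $F_{ij}$ is an injective immersion too.
\end{proof}

The proof locates non-uniform scaling inside the affine group. The attitudes of two agents determine $d$ axes, and their relative position determines the scaling factor along each axis.

\begin{lemma}\label{lem:scaling}
Suppose that $\xi_i\ne\xi_j$ and that $\tilde p_j-\tilde p_i$ has no zero entry whenever $i\ne j$. Then the scaling family is pairwise non-singular on the slab
\begin{equation}\label{eq:slab}
s_p\in\R^d,\qquad |s_\phi|\max_k\|\xi_k\|_2<\pi/2.
\end{equation}
\end{lemma}
\begin{proof}
The rotation part of $F_{ij}$ is $\exp(-s_\phi\xi_i)\exp(s_\phi\xi_j)$. Its derivative $\exp(-s_\phi\xi_i)(\xi_j-\xi_i)\exp(s_\phi\xi_j)$ is nonzero. If its values at $s_\phi=s$ and $s_\phi=s'$ agree, then $\exp((s-s')\xi_i)=\exp((s-s')\xi_j)$. Both exponents have spectral norm below $\pi$, so they are equal, and $s=s'$. For fixed $s_\phi$, the translation part $\exp(-s_\phi\xi_i)\diag(\tilde p_j-\tilde p_i)s_p$ is an invertible linear function of $s_p$.
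\end{proof}

\begin{remark}\label{rem:topology}
The three maps $F_{12}$, $F_{23}$, $F_{13}$ can never all be diffeomorphisms onto $SE(d)$. The fundamental group of $SE(d)$ is $\mathbb Z$ or $\mathbb Z_2$, and each map would send a generating loop to an odd class. But $F_{13}=F_{12}F_{23}$, and the pointwise product of two odd loops is even. A controller must therefore cope with relative poses that belong to no target.
\end{remark}

\section{Formation Maneuver Control}\label{sec:control}
Both controllers below use the elementary feedback
\begin{equation}\label{eq:f}
f(R,p)=\big(f_0(R),\,-R^\top p\big),\quad f_0(R)=R^\top\Gamma-\Gamma R,
\end{equation}
where $\Gamma=\diag(1,2,\dots,d)$. The law $u=f(g)$ drives a single agent to $e$ from almost every initial pose \cite{Koditschek1989}.

\subsection{Control Laws on Bidirectional Graphs}
Let $F$ be pairwise non-singular, with $\Sigma$ diffeomorphic to a closed ball. Put
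\[
r=1+\max_{i,j,\sigma}|F_{ij}(\sigma)|,\quad r_1=n(r+1),\quad r_2=2n(r+r_1).
\]
The design is carried out separately on each DEP. We use the local labels of Definition~\ref{def:dep} and write $m=\ell+1$.

\begin{lemma}\label{lem:encoder}
For $k=1,\dots,\ell$ there are smooth maps $\Phi_k,\Psi_k:SE(d)\to SE(d)$ such that
\begin{itemize}
\item[(a)] $\Phi_k(F_{k-1,m}(\sigma))=F_{k-1,k}(\sigma)$ for all $\sigma\in\Sigma$;
\item[(b)] $|\Phi_k(x)|\le r$ for all $x\in SE(d)$;
\item[(c)] $\Psi_k(\Phi_k(x))=x$ whenever $|x|\le r_2$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:encoder}.
\end{proof}

Let $\Psi_m$ be the identity map. Inner agent $k$ applies
\begin{equation}\label{eq:law}
\begin{aligned}
u_k&=c_kf(\hat E_k),\qquad c_k=\kappa\mu^k,\\
\hat E_k&=\Phi_k\big(g_{k-1,k}\,\Psi_{k+1}(g_{k,k+1})\big)^{-1}g_{k-1,k},
\end{aligned}
\end{equation}
where $\kappa>0$, $\mu>1$, and the inverse is the group inverse. This law is admissible and uses only the neighbors $k-1$ and $k+1$.

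To see the idea, suppose that agent $k$ could sense the far entry agent $m$. It would then move to $g_{k-1}\Phi_k(g_{k-1,m})$. By (a), this is its target if $k-1$ and $m$ are at theirs. Only agent $\ell$ actually senses $m$. However, once agent $k+1$ has settled, (c) lets agent $k$ recover $g_{km}$ from $g_{k,k+1}$. Property (c) holds for \emph{all} relative attitudes, so this works even when $g_{km}$ belongs to no target. The gains make agent $k+1$ settle faster than agent $k$, and (b) keeps the team together in the meantime.

\begin{theorem}\label{thm:universal}
Let $G$ have a spanning DEP-induced subgraph, as every bidirectional 2-rooted graph does. Let $F$ be a pairwise non-singular family with $\Sigma$ diffeomorphic to a closed ball. For any $\bar\nu,\gamma>0$ there are $\mu$ and $\kappa$ for which \eqref{eq:law} has the following properties.
\begin{itemize}
\item[(a)] It stabilizes all targets of $F$.
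\item[(b)] Let the leaders follow a continuously differentiable maneuver $(h(t),\sigma(t))$ with
\[
\nu:=\limsup_{t\to\infty}\max_{i\in\{1,2\}}\|u_i(t)\|\le\bar\nu.
\]
Then, for almost every initial follower state,
\begin{equation}\label{eq:tracking}
\limsup_{t\to\infty}\max_{k\in V_f}\|g_k(t)-g_k^*(t)\|\le\gamma\nu.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:universal}.
\end{proof}

\begin{theorem}\label{thm:affine}
Let $G$ be bidirectional, let Assumption~\ref{ass:gp} hold, and let $\mathcal A\subset GL^+(d)$ be compact with nonempty interior. An admissible law that stabilizes all formations
\[
g_k^*=\big(\gs(A\tilde R_k),\;A\tilde p_k+\tau\big),\qquad A\in\mathcal A,\ \tau\in\R^d,
\]
exists if and only if $G$ is 2-rooted. In that case, for any $\bar\nu,\gamma>0$, it can be chosen to use two neighbors per follower and to track maneuvers within this set as in Theorem~\ref{thm:universal}(b).
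\end{theorem}
\begin{proof}
Taking logarithms of the diagonal entries identifies $\mathcal U$ with $\R^{d(d+1)/2}$. The triangular factors of the matrices in $\mathcal A$ lie in a closed ball, and they fill some smaller closed ball. Lemma~\ref{lem:affine} applies to both. Theorem~\ref{thm:universal} on the larger ball gives sufficiency. Admissible laws are invariant under a common rigid motion, so Theorem~\ref{thm:limits}(a) on the smaller ball gives necessity.
\end{proof}

\begin{corollary}\label{cor:scaling}
Let $G$ be bidirectional and 2-rooted, and let the hypotheses of Lemma~\ref{lem:scaling} hold. Then the conclusions of Theorem~\ref{thm:universal} hold for the scaling family on any compact subset of \eqref{eq:slab}. The constant $\pi/2$ cannot be increased in general.
\end{corollary}
\begin{proof}
A compact subset of the slab lies in a closed ellipsoid inside the slab, so Theorem~\ref{thm:universal} applies. For the last claim, take $d=2$, $n=3$, $\xi_1=-\xi_2=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$ and $\xi_3=0$. The parameters $(h,s_p,s_\phi)=(e,s_p,\pi/2)$ and $((-I,0),-s_p,-\pi/2)$ give the same leader poses but opposite attitudes to agent 3. These two targets cannot both attract almost every initial state.
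\end{proof}

\begin{remark}
Replace $SE(d)$ by the additive group $\R$, take $F_k(\sigma)=\sigma x_k$ with distinct $x_k$, and let $\Phi_k$ and $\Psi_k$ be linear. Then $\hat E_k$ is a constant multiple of
\[
(x_{k+1}-x_k)(g_{k-1}-g_k)+(x_k-x_{k-1})(g_{k+1}-g_k),
\]
which is one coordinate of the matrix-valued constraint of \cite{He2025}.
\end{remark}

\subsection{Control Laws on Directed Graphs}
A directed 2-rooted graph need not have a spanning DEP-induced subgraph. If only the positions are prescribed, we can still obtain every affine image, by tying the shear of the positions to a scaling of the attitudes. The next lemma uses the convex embedding idea of \cite{Linial1988,Cheriyan1994}.

\begin{lemma}\label{lem:weights}
Let $G$ be 2-rooted. The followers can be numbered, and each follower $k$ can be given distinct neighbors $i=i(k)<k$ and $j=j(k)$, so that the following hold.
\begin{itemize}
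\item[(a)] For every $\mu>1$ there are $w_k\in(0,1/\mu)$ and $a_1,\dots,a_n\in[0,1]$ with $a_1=0$, $a_2=1$ and
\begin{equation}\label{eq:harmonic}
a_k=(1-w_k)a_i+w_ka_j,\quad a_i\ne a_j,\quad k\in V_f.
\end{equation}
\item[(b)] For $x\in\R^n$, define $M(x)\in\R^{(n-2)\times n}$ by
\[
(M(x)z)_k=(x_j-x_k)(z_i-z_k)+(x_k-x_i)(z_j-z_k),
\]
and let $M_{ff}(x)$ consist of its follower columns. For almost every $x$ there is a diagonal $D$ such that $-DM_{ff}(x)$ is Hurwitz.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:weights}.
\end{proof}

For $\Omega\in\mathfrak{so}(d)$ with $\|\Omega\|<1$, let $H(\Omega)$ be the strictly upper triangular part of $\Omega/(1-\|\Omega\|^2)$. Consider the family
\begin{equation}\label{eq:directedfamily}
F_k(s,\Omega)=\big(\exp(a_k\Omega),\;(\diag(s)+H(\Omega))\tilde p_k\big)
\end{equation}
with $s\in\R^d$. The matrix $\diag(s)+H(\Omega)$ runs over all upper triangular matrices, and every real square matrix is a rotation times such a matrix. The target positions are therefore all configurations $A\tilde p_k+\tau$ with $A\in\R^{d\times d}$ and $\tau\in\R^d$.

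Fix a smooth map $\lambda:SO(d)\to\mathfrak{so}(d)$ with $\lambda(\exp\Omega)=\Omega$ for $\|\Omega\|\le1$, for instance the logarithm times a cutoff. Let $\beta(\Omega)=\exp(-1/(1-\|\Omega\|^2))$. For follower $k$ and $l\in\{i,j\}$, put
\begin{gather*}
\hat\Omega_k=\frac{\lambda(R_i^\top R_j)}{a_j-a_i},\qquad \hat Q_k=R_k\exp(-a_k\hat\Omega_k),\\
z_{kl}=\hat Q_k^\top(p_l-p_k)-H(\hat\Omega_k)(\tilde p_l-\tilde p_k).
\end{gather*}
With a diagonal gain $D_k\in\R^{d\times d}$, the law is
\begin{equation}\label{eq:directedlaw}
\begin{aligned}
\omega_k&=\mu^kf_0\big(\exp(-w_k\lambda(R_i^\top R_j))\,R_i^\top R_k\big),\\
v_k&=-\beta(\hat\Omega_k)\exp(-a_k\hat\Omega_k)D_k\\
&\qquad\times\big[\diag(\tilde p_j-\tilde p_k)z_{ki}+\diag(\tilde p_k-\tilde p_i)z_{kj}\big],
\end{aligned}
\end{equation}
and $v_k=0$ if $\|\hat\Omega_k\|\ge1$. Both $\beta$ and $\beta H$ extend smoothly by zero, and \eqref{eq:directedlaw} depends only on $g_{ki}$ and $g_{kj}$. Hence the law is admissible.

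\begin{theorem}\label{thm:directed}
Let $G$ be a directed 2-rooted graph. For almost every $\tilde p\in\R^{dn}$ there are diagonal matrices $D_k$ such that, for all sufficiently large $\mu$ and weights as in Lemma~\ref{lem:weights}(a), the law \eqref{eq:directedlaw} stabilizes all targets of \eqref{eq:directedfamily}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:directed}.
\end{proof}

No other assignment of attitudes can weaken the graph condition. If the target positions of a maneuver family include all affine images of distinct points, then every inter-agent distance varies, and Theorem~\ref{thm:limits}(a) applies.

\section{An Illustrative Example}\label{sec:example}
Consider four planar agents on the single DEP $1,3,4,2$. Their nominal positions form the rectangle
\[
\tilde p_1=(0,0),\quad\tilde p_2=(2,0),\quad\tilde p_3=(0,1),\quad\tilde p_4=(2,1).
\]
Let agents $1,2,3,4$ have headings along $(1,1)$, $(-1,1)$, $(1,2)$, $(-1,2)$. No two headings are parallel, and none is parallel to a side or a diagonal. Assumption~\ref{ass:gp} therefore holds.

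The matrices $A=\left[\begin{smallmatrix}1&a\\0&b\end{smallmatrix}\right]$ with $b>0$ fix both leader positions, so these positions cannot select among them. Under \eqref{eq:action}, the leader headings become $(a+1,b)$ and $(a-1,b)$. Their lines meet at $(a+1,b)$, and this point plays the role of a third leader.

Fix a compact range of $(a,b)$ and apply Theorem~\ref{thm:affine}. The leaders need only turn on the spot. From almost every initial state, the followers then converge to $(a,b)$ and $(a+2,b)$. Taking $a=0$ and $b<1$ narrows the rectangle for a corridor, and taking $a\ne0$ shears it.

\section{Discussions for Practical Scenarios}\label{sec:discussion}
\subsection{Design Effort and Gains}
The maps $\Phi_k$ come from the disc theorem and are not given in closed form. The gains in \eqref{eq:law} grow geometrically along a DEP and restart on the next one, which favors short DEPs. The law \eqref{eq:directedlaw} is explicit, but small differences $a_j-a_i$ amplify attitude noise, and its rate decreases for large shears. We have not estimated the thresholds on $\mu$ and $\kappa$.

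\subsection{Collisions and Actuation}
The agents are assumed to be fully actuated and to keep their sensing links. Collisions during transients are not addressed. In Theorem~\ref{thm:affine}, the target distances have a positive lower bound, so \eqref{eq:tracking} with small $\gamma$ eventually keeps the agents apart.

\subsection{Range of the Results}
Theorem~\ref{thm:affine} transforms attitudes by \eqref{eq:action}, but it needs a compact range of $A$ and mutual sensing inside each DEP. Theorem~\ref{thm:directed} needs neither, but it assigns the attitudes and treats stationary leaders. Whether the action \eqref{eq:action} can be stabilized on every directed 2-rooted graph, or for all $A\in GL^+(d)$ by one law, is not settled here. For moving leaders we prove the bound \eqref{eq:tracking}, whereas \cite{He2025} obtains exact tracking by measuring the velocities of neighbors.

\section{Conclusion}\label{sec:conclusion}
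With relative pose sensing, the number of leaders and the connectivity needed for affine maneuvers do not grow with the dimension. For nominal configurations in general position, two leaders and a 2-rooted graph carry $d(d+1)$ maneuver parameters, and all three quantities are optimal for exponentially stabilizing admissible laws. On bidirectional graphs the same architecture supports every pairwise non-singular family over a closed ball. Moderate gains and tolerance of agent failures are natural next goals.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:encoder}}\label{app:encoder}
We use the following result.

\begin{lemma}[{Disc Theorem \cite{Palais1960}, \cite[Ch.~8, Thm.~3.1]{Hirsch1976}}]
Let $\phi_0,\phi_1$ be embeddings of a closed ball in a connected orientable manifold without boundary. If the ball and the manifold have equal dimension, assume that both embeddings preserve orientation or both reverse it. Then $\phi_1=\Theta\circ\phi_0$ for some diffeomorphism $\Theta$ of the manifold.
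\end{lemma}

The manifold $SE(d)$ is connected and orientable, and changing the sign of one coordinate of $p$ reverses its orientation. Composing with this reflection if necessary, we obtain a diffeomorphism $\Theta$ of $SE(d)$ with $\Theta\circ F_{k-1,m}=F_{k-1,k}$.

Let $\chi$ be a radial diffeomorphism of $\R^d$ onto the open ball of radius $r$ that is the identity on the closed ball of radius $r-1$. Define $\Phi_k$ as $\Theta$ followed by $(R,p)\mapsto(R,\chi(p))$. This gives (a) and (b).

The translation parts of the points $\Phi_k(x)$ with $|x|\le r_2$ form a compact subset of the open ball. Multiplying $\chi^{-1}$ by a cutoff gives a smooth $\psi:\R^d\to\R^d$ that equals $\chi^{-1}$ on this subset. Then $\Psi_k(R,p)=\Theta^{-1}(R,\psi(p))$ satisfies (c). \hfill$\blacksquare$

\subsection{A Stability Lemma for Ordered Gains}\label{app:lemma}
Both convergence theorems rest on one lemma. Let $K$ be $SE(d)$ or $SO(d)$, let $X(x)=xf(x)$, and let $\be=(e,\dots,e)\in K^\ell$. Consider a system on $K^\ell$ of the form
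\begin{equation}\label{eq:hier}
\dot E_k=c_k\big(X(E_k)+P_k(t,E)+Z_k(t,E)\big),\quad P_\ell=0.
\end{equation}
Its right side and the derivative of that side in $E$ are assumed continuous in $(t,E)$.

\begin{lemma}\label{lem:hier}
Let $\mathcal C\subset K^\ell$ be a compact neighborhood of $\be$, and let $C\ge1$. There are $\varepsilon\in(0,1)$ and $C'$, depending only on $\mathcal C$ and $C$, with the following property. Suppose that $0<c_k\le\varepsilon c_{k+1}$ for $k<\ell$, that $c_\ell>0$, and that for some $t_0$, all $t\ge t_0$ and all $E,E'\in\mathcal C$,
\begin{align}
\|P_k(t,E)\|&\le C\|E_{k+1}-e\|,\label{eq:H1}\\
\|P_k(t,E)-P_k(t,E')\|&\le C\|E_{k+1}-E'_{k+1}\|\notag\\
&\quad+C\|E_{k+1}-e\|\,\|E-E'\|\label{eq:H2}
\end{align}
for $k<\ell$, while each $Z_k(t,\cdot)$ is bounded by $\varepsilon$ and $\varepsilon$-Lipschitz on $\mathcal C$.
\begin{itemize}
\item[(a)] Outside a null set of initial states, every solution on $[0,\infty)$ that eventually stays in $\mathcal C$ satisfies
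\[
\limsup_{t\to\infty}\|E(t)-\be\|\le C'\sqrt{c_\ell/c_1}\,\limsup_{t\to\infty}\|Z(t,\be)\|.
\]
\item[(b)] If the system is autonomous and $Z(\be)=0$, then $\be$ is locally exponentially stable.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the field $X$.} If $f(R,p)=0$, then $p=0$ and $\Gamma R$ is symmetric. Then $(\Gamma R)^2=\Gamma^2$, so $\Gamma R$ commutes with $\Gamma^2$ and is diagonal. The zeros of $X$ are thus the matrices $S=\diag(s_1,\dots,s_d)\in SO(d)$ with $s_a=\pm1$.

Near $S$ we use the coordinates $(\zeta,p)\mapsto(S\exp\zeta,p)$, omitting $p$ if $K=SO(d)$. The linearization of $X$ is
\[
\dot\zeta_{ab}=-(as_a+bs_b)\zeta_{ab}\quad(a<b),\qquad\dot p=-p.
\]
Its matrix $\Lambda_S$ is diagonal with nonzero integer entries. They are all negative for $S=e$. Any other $S$ has two entries equal to $-1$, so $\Lambda_S$ has a positive entry. Finally, $W=\tr(\Gamma(I-R))+\frac12\|p\|^2$ is nonnegative, and its derivative along $X$ is $-\frac12\|f_0(R)\|^2-\|p\|^2$.

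\emph{Step 2: trapping.} Let $\mathcal C_0\subset K$ be a compact set containing all projections of $\mathcal C$. We claim that for each small $\delta>0$ there is $\eta(\delta)>0$ with this property: every curve $x(t)$ in $\mathcal C_0$ with $\|\dot x-X(x)\|\le\eta(\delta)$ for all large $t$ eventually stays within $\delta$ of a single zero.

Take $\delta$ so small that the closed $\delta$-balls around the zeros are disjoint. For small $\eta$, the speed is bounded, and $\dot W$ is bounded away from zero and negative outside the $\delta/2$-balls. A passage from distance $\delta/2$ to distance $\delta$ from a zero therefore lowers $W$ by at least some $\theta>0$ that does not depend on $\eta$. Choose $\delta'<\delta/2$ so that $W$ varies by less than $\theta/2$ on each $\delta'$-ball. Decrease $\eta$ until $\dot W$ is below a negative constant outside the $\delta'$-balls.

The curve then visits these balls at arbitrarily late times. If it leaves the surrounding $\delta$-ball after a visit, the value of $W$ at the first visit after that exit is lower by at least $\theta/2$. Since $W\ge0$, this happens finitely often, and the claim follows.

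\emph{Step 3: a quadratic form.} For an index $k$ and a zero $S$, let $\mathcal N_{k,S}$ be the set of $E\in\mathcal C$ with $\|E_k-S\|\le\delta$ and $\|E_j-e\|\le\delta$ for all $j>k$. Consider two solutions in $\mathcal N_{k,S}$ at times $t\ge t_0$. Let $\Delta_j$ be the difference of their $j$th components, taken in the coordinates of Step 1 for $j\ge k$ and as matrices for $j<k$. Then $\|\Delta\|$ is comparable to the distance between the solutions.

Put $\Lambda_k=\Lambda_S$, $\Lambda_j=\Lambda_e$ for $j>k$, and $\Delta_{\ell+1}=0$. On a $\delta$-ball, the nonlinear part of $X$ has Lipschitz constant $O(\delta)$. Together with \eqref{eq:H1}, \eqref{eq:H2} and the bounds on $Z$, this gives
\begin{equation}\label{eq:diff}
\|c_j^{-1}\dot\Delta_j-\Lambda_j\Delta_j\|\le C_1\|\Delta_{j+1}\|+C_1(\delta+\varepsilon)\|\Delta\|
\end{equation}
for $j\ge k$. For $j<k$ we have $\|\dot\Delta_j\|\le C_1c_j\|\Delta\|\le C_1\varepsilon c_k\|\Delta\|$. The constant $C_1\ge1$ does not depend on $k$, $S$, the gains, $\varepsilon$ or small $\delta$.

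With $L=4C_1^2$, define
\[
\mathcal Q=\sum_{j\ge k}\frac{L^{j-k}}{2c_j}\,\Delta_j^\top\sgn(\Lambda_j)\Delta_j-\frac{\|\Delta_{<k}\|^2}{2c_k}.
\]
We have $\sgn(\Lambda_j)\Lambda_j\succeq I$ and $C_1\|\Delta_j\|\|\Delta_{j+1}\|\le\frac14\|\Delta_j\|^2+\frac L4\|\Delta_{j+1}\|^2$. Hence
\[
\dot{\mathcal Q}\ge\tfrac12\|\Delta_{\ge k}\|^2-C_2(\delta+\varepsilon)\|\Delta\|^2,
\]
where $C_2$ depends only on $C_1$ and $\ell$. Fix a small $\delta\le1/(16C_2)$ and require $\varepsilon\le\delta$. Then
\begin{equation}\label{eq:cone}
\dot{\mathcal Q}\ge\tfrac12\|\Delta_{\ge k}\|^2-\tfrac18\|\Delta\|^2.
\end{equation}

\emph{Step 4: wrong zeros trap a null set.} Let $S\ne e$. The terms of $\mathcal Q$ with $j>k$ are nonpositive. So $\mathcal Q>0$ implies $\|\Delta_{<k}\|\le\|\Delta_k\|$ and $\mathcal Q\le\|\Delta_k\|^2/(2c_k)$. By \eqref{eq:cone}, it then implies
\[
\dot{\mathcal Q}\ge\tfrac14\|\Delta_{\ge k}\|^2\ge\tfrac12c_k\mathcal Q.
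\]
Since $\mathcal Q$ is bounded, two solutions that remain in $\mathcal N_{k,S}$ forever must have $\mathcal Q\le0$.

Fix an integer $T\ge\max(t_0,0)$. The states at time $T$ whose solutions remain in $\mathcal N_{k,S}$ for all $t\ge T$ form a closed set. Choose a coordinate of $E_k$ on which $\Lambda_S$ is positive. Two distinct states that differ only in this coordinate have $\mathcal Q>0$. The set thus meets each line in this direction at most once, and it is null by Fubini's theorem. The flow from time $0$ to time $T$ is a diffeomorphism between open sets, so the corresponding initial states also form a null set. We discard the union of these sets over all $T$, $k$ and $S\ne e$.

\emph{Step 5: all other solutions approach $\be$.} Put $\delta_1=\delta$ and $\delta_{k+1}=\min\{\delta,\eta(\delta_k)/(2C)\}$. Require also that $\varepsilon\le\eta(\delta_k)/2$ for every $k$. This fixes $\varepsilon$.

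Take a solution that eventually stays in $\mathcal C$ and was not discarded. Suppose that eventually $\|E_j-e\|\le\delta_j$ for all $j>k$, which is vacuous for $k=\ell$. Then eventually $\|P_k+Z_k\|\le\eta(\delta_k)$. By Step 2 in the time variable $c_kt$, the component $E_k$ eventually stays within $\delta_k$ of one zero. By Step 4, that zero is $e$. Descending induction on $k$ shows that the solution eventually stays in $\mathcal N_{1,e}$.

\emph{Step 6: the estimate.} Apply Step 3 with $k=1$ and $S=e$, comparing a solution in $\mathcal N_{1,e}$ with the constant $\be$. This constant fails to solve \eqref{eq:hier} only by the terms $c_jZ_j(t,\be)$, which add a multiple of $\|Z(t,\be)\|$ to the right side of \eqref{eq:diff}. The function $\mathcal V=-\mathcal Q$ satisfies
\[
\frac{\|\Delta\|^2}{2c_\ell}\le\mathcal V\le\frac{L^\ell\|\Delta\|^2}{2c_1}.
\]
For a constant $C_3$ independent of the gains, \eqref{eq:cone} becomes
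\begin{align*}
\dot{\mathcal V}&\le-\tfrac38\|\Delta\|^2+C_3\|Z(t,\be)\|\,\|\Delta\|\\
&\le-\frac{c_1}{2L^\ell}\mathcal V+2C_3^2\|Z(t,\be)\|^2.
\end{align*}
This proves (a). Since $\mathcal N_{1,e}$ is a neighborhood of $\be$, it also proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}\label{app:universal}
Fix a maneuver with $\nu\le\bar\nu$, and take $\kappa\ge\bar\nu$. To avoid a clash with local labels, write $g_L=(R_L,p_L)$ for the pose of the first leader.

\emph{Step 1: confinement.} By \eqref{eq:law}, $\hat E_k=\hat g^{-1}g_k$ for a pose $\hat g=(\hat R,\hat p)$ of the form $g_{k-1}\Phi_k(\cdot)$. Equation \eqref{eq:f} and Lemma~\ref{lem:encoder}(b) give
\[
\dot p_k=c_k(\hat p-p_k),\qquad\|\hat p-p_{k-1}\|\le r.
\]
The positions thus obey a linear system with locally bounded forcing, and all solutions exist for all $t\ge0$. Since $\limsup\|\dot p_L\|\le c_k$,
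\[
\limsup\|p_k-p_L\|\le\limsup\|p_{k-1}-p_L\|+r+1.
\]
Following predecessors from any follower leads to a leader in at most $n-2$ steps, and the leaders are within $r$ of each other. Hence, for every initial state, all agents eventually stay within $r_1$ of $p_L$.

\emph{Step 2: error coordinates on one DEP.} The entry agents are not influenced by the inner agents, so we treat their trajectories as given. Put $y=g_{0m}$ and
\begin{equation}\label{eq:E}
E_k=\Phi_k(g_{k-1,m})^{-1}g_{k-1,k},\qquad k=1,\dots,\ell.
\end{equation}
The recursion $g_k=g_{k-1}\Phi_k(g_{k-1,m})E_k$ shows that, for given entry poses, $E$ is a global smooth change of coordinates for the inner poses. It also shows that all relative poses in the DEP, and hence all $\hat E_k$, are smooth functions of $(y,E)$.

By Step 1, $y$ eventually stays in $\mathcal Y=\{|y|\le2r_1\}$, and $E$ eventually stays in
\[
\mathcal C=\{E:\ |E_k|\le r+2r_1\text{ for all }k\}.
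\]
On $\mathcal Y\times\mathcal C$ we have $|g_{k-1,k}|\le2(r+r_1)$, and therefore $|g_{km}|\le r_2$.

The error $E_k$ depends only on $g_{k-1}$, $g_k$ and $g_m$, and it is unchanged by a common rigid motion. Differentiating \eqref{eq:E} gives
\[
\dot E_k=E_ku_k+B_k(y,E)[u_{k-1},u_m],
\]
where $B_k$ is linear in the bracketed pair, smooth in $(y,E)$, and independent of the gains. This is \eqref{eq:hier} with
\[
P_k=E_k\big(f(\hat E_k)-f(E_k)\big),\qquad Z_k=c_k^{-1}B_k[u_{k-1},u_m].
\]

\emph{Step 3: the hypotheses of Lemma~\ref{lem:hier}.} Since $\Psi_m$ is the identity, $\hat E_\ell=E_\ell$ and $P_\ell=0$. Let $k<\ell$ and $(y,E)\in\mathcal Y\times\mathcal C$. If $E_{k+1}=e$, then $g_{k,k+1}=\Phi_{k+1}(g_{km})$. Lemma~\ref{lem:encoder}(c) then gives $\hat E_k=E_k$, so $P_k=0$.

Extend $P_k$ smoothly to the ambient matrix space, and integrate its derivative along the segment from $e$ to $E_{k+1}$. On $\mathcal Y\times\mathcal C$ this yields $P_k=J_k(y,E)[E_{k+1}-e]$, with $J_k$ a linear map depending smoothly on $(y,E)$. Thus \eqref{eq:H1} and \eqref{eq:H2} hold with a constant $C$ independent of $\mu$ and $\kappa$. Let $\varepsilon$ be given by Lemma~\ref{lem:hier}.

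For $k\ge2$ we have $u_{k-1}/c_k=f(\hat E_{k-1})/\mu$, which vanishes at $E=\be$. Put $\bar u(t)=\max\{\|u_0(t)\|,\|u_m(t)\|\}$. For $y\in\mathcal Y$, the size and the Lipschitz constant of $Z_k$ on $\mathcal C$ are then $O(1/\mu+\bar u/\kappa)$, and $\|Z(t,\be)\|=O(\bar u/\kappa)$. We can therefore fix a large $\mu$ and a small $\alpha>0$, common to all DEPs, such that Lemma~\ref{lem:hier} applies whenever $\nu':=\limsup\bar u\le\alpha\kappa$.

In that case, for almost every initial state of the inner agents,
\begin{equation}\label{eq:onedep}
\limsup\|E-\be\|\le C_4\nu'/\kappa,\qquad\limsup\|u_k\|\le C_4\nu'.
\end{equation}
The second bound follows from the first, because $f(\hat E_k)$ is Lipschitz in $E$ and vanishes at $\be$. The constant $C_4\ge1$ depends on $\mu$, but not on $\kappa$ or on the maneuver.

\emph{Step 4: all DEPs.} Take $\kappa\ge C_4^n\bar\nu/\alpha$, and treat the DEPs in the order in which they were added. By induction and \eqref{eq:onedep}, the entry agents of the $q$th DEP have $\nu'\le C_4^{q-1}\nu\le\alpha\kappa$ for almost every initial state of the earlier DEPs. The initial states for which \eqref{eq:onedep} fails on the $q$th DEP form a Borel set, and almost all its sections are null. By Fubini's theorem it is null. Hence, for almost every initial follower state, $\limsup\|E-\be\|\le C_4^n\nu/\kappa$ on every DEP.

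By Lemma~\ref{lem:encoder}(a), the targets obey the same recursion as the poses, with $E_k=e$. After left multiplication by $g_L^{-1}$, all poses and targets eventually lie in a fixed compact set, on which the recursion is Lipschitz. Thus
\[
\|g_k-g_k^*\|\le C_5\big(\|g_{k-1}-g_{k-1}^*\|+\|g_m-g_m^*\|+\|E_k-e\|\big).
\]
The leaders have zero error, so induction gives $\limsup\|g_k-g_k^*\|\le C_6\nu/\kappa$ for all followers, with $C_6$ independent of $\kappa$ and of the maneuver. Taking also $\kappa\ge C_6/\gamma$ proves (b).

For stationary leaders, $\nu=0$, and (b) gives almost global convergence. The Jacobian at the target is block triangular in the order of the DEPs. Each diagonal block is the Jacobian of one DEP with its entry agents held at their targets, and it is Hurwitz by Lemma~\ref{lem:hier}(b). This proves (a). \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:weights}}\label{app:weights}
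We use the following result, as does \cite{He2025}.

\begin{lemma}[\cite{Fisher1958,Ballantine1970}]\label{lem:ff}
If all leading principal minors of a real square matrix $M$ are nonzero, then $-DM$ is Hurwitz for some real diagonal $D$.
\end{lemma}

Suppose that a follower $k$ has more than two neighbors. Fix its two paths from the leaders, and delete an edge into $k$ that lies on neither. A set of followers containing $k$ still senses two outside agents, namely the last ones outside the set on the two paths. Other sets are unaffected, so the graph remains 2-rooted. We may thus assume that each follower has exactly two neighbors. Number the followers by increasing distance from the leaders, and let $i(k)$ be a neighbor at smaller distance.

(a) For $w\in(0,1)^{n-2}$, consider the Markov chain that moves from $k$ to $i(k)$ with probability $1-w_k$ and to $j(k)$ with probability $w_k$. It reaches a leader from every state. If $\Pi$ is its transition matrix restricted to the followers, then all principal submatrices of $I-\Pi$ are invertible. The linear equations in \eqref{eq:harmonic} have a unique solution. It lies in $[0,1]^n$ and is a rational function of $w$.

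Fix a follower $k$. Its two paths from the leaders enter it through $i(k)$ and $j(k)$. Remove $k$ from both paths, and extend them to a spanning forest rooted at the leaders. Choose $w\in\{0,1\}^{n-2}$ so that each follower moves to its parent in this forest. Then $I-\Pi$ is invertible and $\{a_{i(k)},a_{j(k)}\}=\{0,1\}$. The rational function $a_{j(k)}-a_{i(k)}$ is therefore not identically zero. Almost every $w\in(0,1/\mu)^{n-2}$ makes all these functions nonzero.

(b) For a vector $a$ as in (a),
\[
(M(a)z)_k=(a_j-a_i)\big((1-w_k)z_i+w_kz_j-z_k\big).
\]
Thus $M_{ff}(a)$ is $I-\Pi$ with its rows multiplied by nonzero numbers. The leading principal minors of $M_{ff}(x)$ are polynomials in $x$ that do not vanish at $a$. They are nonzero for almost every $x$, and Lemma~\ref{lem:ff} applies. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:directed}}\label{app:directed}
Let $x^q\in\R^n$ collect the $q$th coordinates of the nominal positions, $q=1,\dots,d$. For almost every $\tilde p$, Lemma~\ref{lem:weights}(b) gives diagonal matrices $D^q$ such that all $-D^qM_{ff}(x^q)$ are Hurwitz. Put $D_k=\diag(D^1_{kk},\dots,D^d_{kk})$. Fix a target with parameters $h=(Q,\tau)$, $s$ and $\Omega$.

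\emph{Attitudes.} The attitudes evolve independently of the positions. Put
\[
O_k=\exp(-(a_k-a_i)\Omega),\qquad E_k=O_kR_i^\top R_k.
\]
Since $i<k$, these are global coordinates for the follower attitudes. Each $R_k$ is a product of at most $n$ of the errors and of constant rotations, so it is Lipschitz in $E$ with a constant depending only on $n$. With $\omega_1=\omega_2=0$,
\[
\dot E_k=E_k\omega_k-O_k\omega_iO_k^\top E_k.
\]
The argument of $f_0$ in \eqref{eq:directedlaw} is $\exp(-w_k\lambda(R_i^\top R_j))O_k^\top E_k$. Since $|a_k-a_i|\le w_k<1/\mu$, it differs from $E_k$ by $O(1/\mu)$, both in size and in Lipschitz constant. Likewise $\omega_i/\mu^k=O(1/\mu)$. These bounds are uniform in the target and in the weights.

The system is therefore of the form \eqref{eq:hier} on $\mathcal C=SO(d)^{n-2}$, with $c_k=\mu^k$, $P=0$ and $Z=O(1/\mu)$. At $E=\be$ we have $R_k=Q\exp(a_k\Omega)$ for all $k$. Then $w_k\lambda(R_i^\top R_j)=w_k(a_j-a_i)\Omega=(a_k-a_i)\Omega$, so all $\omega_k$ vanish and $Z(\be)=0$. For large $\mu$, Lemma~\ref{lem:hier} shows that the target attitudes $R^*$ are locally exponentially stable and attract almost all initial attitudes.

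\emph{Positions.} The input $v_k$ is affine in the positions. The errors $\delta_k=Q^\top(p_k-p_k^*)$ thus satisfy
\[
\dot\delta=\mathcal M(R)\delta+b(R),
\]
where $\mathcal M$ and $b$ are smooth in the attitudes $R$. At $R=R^*$ we have $\hat\Omega_k=\Omega$ and $\hat Q_k=Q$, so
\[
z_{kl}=\diag(s)(\tilde p_l-\tilde p_k)+\delta_l-\delta_k.
\]
The terms containing $s$ cancel in the bracket of \eqref{eq:directedlaw}, and hence $b(R^*)=0$. On the $q$th coordinates, $\mathcal M(R^*)$ acts as $-\beta(\Omega)D^qM_{ff}(x^q)$. It is Hurwitz because $\beta(\Omega)>0$.

Whenever $R(t)\to R^*$, the coefficient matrix tends to a Hurwitz matrix and the forcing tends to zero. A quadratic Lyapunov function for $\mathcal M(R^*)$ then gives $\delta(t)\to0$ for all initial positions. The full Jacobian at the target is block triangular with Hurwitz diagonal blocks, which gives local exponential stability. \hfill$\blacksquare$

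\end{document}
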